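# Path Integration in Saliency Maps: The Optimal Stability-Fidelity Trade-Off for Monotone Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Farnia (2025) bounded the algorithmic stability of saliency maps under stochastic gradient descent (SGD). Their bound for Integrated-Gradients needs a smooth activation and is no better than their bound for the plain gradient. We determine how much stability can be gained by integrating along monotone paths chosen independently of the network. Consider $T\le n$ steps of projected SGD on $n$ samples, with step sizes $c/t$, a $\beta$-smooth loss, a Lipschitz activation and bounded normalized problem constants. Let $q=\beta c\ne1$, and let the input dimension be at least of order $T^2$. Then every fixed path has worst-case stability error at least of the trivial order $T/n$. For one random path with normalized fidelity error $\rho\le1$, the optimal order is

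$$\frac1n\min\Big\{T,\ \sqrt T+T^{\frac q{1+q}}\rho^{-\frac1{1+q}}\Big\}.$$

For averages over paths, the optimal order is the same without the term $\sqrt T$. The upper bounds hold in every dimension. The one for a single random path rests on a dimension-free velocity averaging inequality.

## 1 INTRODUCTION

A saliency map is useful for scientific discovery only if it depends little on any single training sample. Ye and Farnia (2025) formalized this requirement through algorithmic stability. They showed that Gaussian smoothing gives a stability bound that does not involve the curvature of the activation, at a cost in fidelity.

They also analyzed Integrated-Gradients, which averages the gradient along the segment from a baseline to the input. One might expect this average to act as a smoothing step. However, their bound is the Simple-Grad bound multiplied by an input norm, and its proof needs a smooth activation. They remark in their appendix that integration gave them nothing better.

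In this work we find how far that bound can be improved. We allow any monotone path from the baseline to the input, provided it does not depend on the network. For differentiable networks, all the resulting maps keep the property that motivates Integrated-Gradients: the attributions sum to the change in the output. The table gives the optimal worst-case stability error when the normalized distance from Integrated-Gradients is at most $\rho$. Its assumptions are those in the abstract.

| Saliency map | Optimal stability error |
|---|---|
| One fixed path | $T/n$ |
| One random path | $\frac1n\min\{T,\ \sqrt T+T^{q/(1+q)}\rho^{-1/(1+q)}\}$ |
| Average over paths | $\frac1n\min\{T,\ T^{q/(1+q)}\rho^{-1/(1+q)}\}$ |

The term involving $\rho$ is the rate that Ye and Farnia proved for Smooth-Grad. One well-chosen random path therefore achieves the rate of full Gaussian smoothing, up to an additive $\sqrt T/n$ that no single path can avoid. Our contributions are:

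- An explicit random path along which two Lipschitz models at uniform distance $\delta$ receive attributions $O(\sqrt\delta+\delta/\rho)$ apart in expectation, in every dimension.
- Stability bounds for this path under SGD, with no smoothness assumption on the activation.
- Matching lower bounds in high dimension, attained by four-layer networks with bounded weight norms.

## 2 RELATED WORK

**Path methods.** Monotone path methods come from cost sharing (Friedman, 2004) and were brought to attribution by Sundararajan et al. (2017). Jeon et al. (2023) average over random paths and evaluate the result empirically. Kamalov et al. (2026) obtain a variance reduction by reweighting the straight path, under a white-noise model of the gradient. Lundstrom et al. (2022) study continuity of Integrated-Gradients in the input, whereas we perturb the training set.

**Stability of interpretation maps.** The closest work is Ye and Farnia (2025), which builds on Bousquet and Elisseeff (2002) and Hardt et al. (2016). Lin et al. (2023) prove that Shapley values and related removal-based maps change by at most $2\sqrt m\,\delta$ in dimension $m$ when the model changes uniformly by $\delta$. Our bounds are free of $m$. Our lower bounds amplify a perturbation through a concave quadratic loss, a device used by Zhang et al. (2022) to study the divergence of SGD.

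**Averaging lemmas.** Averaging along random lines gains half a derivative (Golse et al., 1988). Related gains along irregular paths are studied by Catellier and Gubinelli (2016) and Galeati and Gubinelli (2020). The Fourier argument in Lemma 1 comes from this literature. The added difficulty here is to keep the path monotone and the constant independent of the dimension.

## 3 PRELIMINARIES

### 3.1 Networks and Training

Inputs lie in an axis-parallel box $\mathcal X$ with sides of length at most $R$, and satisfy $\|x\|\le C$. The logit being explained is

$$f_{\mathcal W}(x)=W_k\phi(W_{k-1}\cdots\phi(W_1x)),$$

where $\phi$ is 1-Lipschitz, $\phi(0)=0$, and $W_i$ has spectral norm at most $B_i$.

The algorithm $A$ runs $T$ steps of SGD with independent uniform sample indices and step sizes $\alpha_t\le c/t$. Each step is followed by projection onto a closed convex set $\mathcal K$ of such weights. Gradients are taken along $\mathcal K$, so frozen weights are allowed.

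**Assumption 1.** For every sample, the loss is $L$-Lipschitz and $\beta$-smooth as a function of $\mathcal W\in\mathcal K$.

This is the assumption of Ye and Farnia. For non-smooth activations they obtain it by smoothing the loss in the weights.

### 3.2 Notations

Vector norms are Euclidean unless marked otherwise, and $\odot$ is the coordinatewise product. Put

$$q=\beta c>0,\qquad p=\frac1{1+q},\qquad G=\prod_iB_i,\qquad H=C\sum_i\prod_{j\ne i}B_j.$$

Replacing one layer at a time shows that $f_{\mathcal W}(x)$ is $G$-Lipschitz in $x$ and $H$-Lipschitz in $\mathcal W$. The letter $K$ denotes absolute constants, and $K_q$ constants that depend only on $q$. Both may change between lines. The function $\operatorname{clip}$ projects each coordinate onto $[0,1]$.

### 3.3 Saliency Maps

Fix a baseline $x_0\in\mathcal X$ and write $v=x-x_0$. A *monotone path* is an absolutely continuous curve $\gamma$ from $x_0$ to $x$ whose coordinates are monotone. Its saliency map is

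$$\operatorname{PG}_\gamma(f)_i=\int\partial_if(\gamma)\,d\gamma_i .$$

The straight path gives Integrated-Gradients, denoted $\operatorname{IG}(f)$.

A *path rule* assigns to each pair $(x_0,x)$ a distribution over monotone paths, independently of the network. Its **sampled map** is $\operatorname{PG}_\gamma$ for one draw of $\gamma$. Its **averaged map** is $\overline{\operatorname{PG}}=\mathbb E_\gamma\operatorname{PG}_\gamma$. Both are linear in $f$.

We use the stability error of Ye and Farnia, counting the draw of $\gamma$ as part of the randomness of $A$. For a data distribution $D$, let

$$\ell'(A(S),x)=\big\|\operatorname{Sal}_{A(S)}(x)-\mathbb E_{\tilde S\sim D^n,A}\operatorname{Sal}_{A(\tilde S)}(x)\big\|,$$

$$\epsilon_{\rm stability}(\operatorname{Sal})=\sup_{S,S',x}\mathbb E_A\big[\ell'(A(S),x)-\ell'(A(S'),x)\big],$$

where $S$ and $S'$ have $n$ samples and differ in one.

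A map is **$\rho$-faithful** if, for every $\Lambda$, every network $f$ with a $\Lambda$-Lipschitz input gradient, and every $x$,

$$\mathbb E\|\operatorname{Sal}(f)-\operatorname{IG}(f)\|\le\rho\,\Lambda\|v\|_\infty\|v\|.\tag{1}$$

If the sampled map is $\rho$-faithful, so is the averaged map.

## 4 ALGORITHMIC STABILITY OF PATH MAPS

### 4.1 Stability of a Random Path

Fix $0<\rho\le1$, and put $N=\lceil10/\rho\rceil$ and $\eta=1/N$. We build a nondecreasing process $Y(t)$ for $t\in[-\eta,1+\eta]$, independently in each coordinate. Time is divided into epochs $e=-1,\dots,N$ of length $\eta$.

**Checkpoints.** Let $P_e=\eta(e+\xi_e)$, where the $\xi_e$ are independent with density $4\cos^2(2\pi\xi)$ on $[-\frac14,\frac14]$.

**Motion within an epoch.** Let $\operatorname{tri}(u)=\operatorname{dist}(u,2\mathbb Z)$. For each epoch draw fresh uniform variables $U\in[0,2)$ and $V\in[1,2]$. For $s\in[0,1]$ and $r=(3s-1)/2$, set

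$$\tau(s)=\operatorname{clip}\big(r+\tfrac12\operatorname{tri}(U+rV)\big),\qquad Y(\eta(e+s))=P_e+(P_{e+1}-P_e)\tau(s).$$

The function $\tau$ rises from 0 to 1, with $0\le\tau'\le3$. Hence

$$0\le Y'\le\tfrac92,\qquad |Y(t)-t|\le\tfrac54\eta.\tag{2}$$

Collecting the coordinates into a vector $Y(t)$, we obtain the monotone path $\gamma(t)=x_0+v\odot\operatorname{clip}(Y(t))$. We call this the **zigzag rule**.

**Theorem 2.** Let $h$ be $G$-Lipschitz with $|h|\le\delta$ on $\mathcal X$. Under the zigzag rule, $\operatorname{PG}_\gamma(h)$ is almost surely defined and has norm at most $6RG$. Moreover,

$$\|\overline{\operatorname{PG}}(h)\|\le\frac{K\delta}\rho,\qquad \mathbb E\|\operatorname{PG}_\gamma(h)-\overline{\operatorname{PG}}(h)\|^2\le KRG\delta.$$

*Proof.* See Appendix A.2.

The path does not depend on $h$, $G$ or $\delta$. We apply the theorem to the difference of two trained networks.

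**Theorem 3.** Under Assumption 1, the zigzag rule satisfies

$$\epsilon_{\rm stability}(\overline{\operatorname{PG}})\le\frac{K_q}n\,(RGT)^{1-p}\Big(\frac{HcL}\rho\Big)^{p}$$

and, if $q\ne1$,

$$\epsilon_{\rm stability}(\operatorname{PG}_\gamma)\le\frac{K_q}n\Big[\sqrt{RGHcL\,T}+(RGT)^{1-p}\Big(\frac{HcL}\rho\Big)^{p}\Big].$$

For $q=1$, the second bound holds with its first term multiplied by $1+\ln T$. Both errors are also at most $12RGT/n$.

*Proof.* See Appendix A.3.

Up to a factor depending on $q$, the first bound is $R$ times the Smooth-Grad bound in Theorem 6 of Ye and Farnia, at noise level $\sigma=R\rho$.

### 4.2 Fidelity of the Random Path

**Proposition 4.** Every path drawn by the zigzag rule satisfies (1).

*Proof.* See Appendix A.2.

In dimension $m$ and with $\sigma=R\rho$, the right side of (1) is at most $\Lambda R\sigma\sqrt m$. Since one can take $R\le2C$, this is within the bound $\Lambda(3C+1)\sigma\sqrt m$ that Ye and Farnia give for Gaussian-smoothed Integrated-Gradients.

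## 5 LOWER BOUNDS

We take $\mathcal X=[0,1]^m\times\{\sqrt m\}$ and $x_0=(0,\sqrt m)$. The constant last coordinate supplies biases.

**Theorem 5.** Let $q>0$, $1\le T\le n$ and $m\ge K_qT^2$, and fix any path rule. In each case below there is a training problem satisfying Assumption 1 on which the stated bound holds.

(a) The sampled map has stability error at least $K_q^{-1}\sqrt T/n$.

(b) If the averaged map is $\rho$-faithful, with $0<\rho\le1$, then both maps have stability error at least $K_q^{-1}\min\{T,T^{1-p}\rho^{-p}\}/n$.

(c) If the rule is deterministic, its stability error is at least $K_q^{-1}T/n$.

Each problem trains one weight of a four-layer network with a $C^1$ activation, and all $B_i$ equal an absolute constant. Its other parameters are $R=1$, $C=\sqrt{2m}$, $L=\sqrt m$, $\beta=m$ and $\alpha_t=q/(mt)$.

*Proof.* See Appendices A.4 and A.5.

In these problems $R$, $G$ and $HcL$ are bounded in terms of $q$ alone. The activation may depend on $T$, $m$, $\rho$ and the rule. In (a) and (c) the *predictions* have stability error $O(1/n)$, so the instability comes from the explanation.

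**Corollary 6.** Let $q\ne1$, $T\le n$, $m\ge K_qT^2$ and $0<\rho\le1$. Consider all training problems on this box that satisfy Assumption 1 with $\beta c=q$, and whose $G$ and $HcL$ are at most their values in Theorem 5. Up to factors depending only on $q$, the smallest worst-case stability error of a $\rho$-faithful map is as given in the table of Section 1.

*Proof.* Theorem 3 and Proposition 4 give the upper bounds in the last two rows. The straight path gives the first row, because its norm is at most $RG$ and the two runs differ with probability at most $T/n$. Theorem 5 gives the lower bounds. ∎

For $q<1$, the trade-off of a single path ends at $\rho=T^{-(1-q)/2}$. At this vanishing fidelity error the path already attains $\sqrt T/n$, and no further loss of fidelity improves the order.

## 6 CONCLUSION

In the high-dimensional setting of Corollary 6, integration along a fixed path gives no worst-case gain, so the curvature dependence in the Integrated-Gradients bound of Ye and Farnia cannot be removed. A random path removes it and attains their Smooth-Grad rate up to an unavoidable additive $\sqrt T/n$. Our lower bounds do not cover paths that adapt to the network, dimensions below order $T^2$, or $T>n$. A logarithmic gap remains for a single random path at $q=1$. We treat the path integrals as exact and do not study quadrature error.

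## References

- Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proc. AMS*.
- Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.*
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.*
- Friedman, E. (2004). Paths and consistency in additive cost sharing. *Int. J. Game Theory*.
- Galeati, L. and Gubinelli, M. (2020). Prevalence of $\rho$-irregularity and related properties. arXiv:2004.00872.
- Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*
- Hardt, M., Recht, B. and Singer, Y. (2016). Train faster, generalize better. *ICML*.
- Jeon, G., Jeong, H. and Choi, J. (2023). Beyond single path integrated gradients for reliable input attribution via randomized path sampling. *ICCV*.
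- Kamalov, F., Thabtah, F., Sivaraj, R. and Abdelhamid, N. (2026). Path-sampled integrated gradients. arXiv:2604.14338.
- Lin, C., Covert, I. and Lee, S.-I. (2023). On the robustness of removal-based feature attributions. *NeurIPS*.
- Lundstrom, D., Huang, T. and Razaviyayn, M. (2022). A rigorous study of integrated gradients method and extensions to internal neuron attributions. *ICML*.
- Sundararajan, M., Taly, A. and Yan, Q. (2017). Axiomatic attribution for deep networks. *ICML*.
- Ye, Z. and Farnia, F. (2025). Gaussian smoothing in saliency maps: the stability-fidelity trade-off in neural network interpretability. *AISTATS*. arXiv:2411.05837.
- Zhang, Y., Zhang, W., Bald, S., Pingali, V., Chen, C. and Goswami, M. (2022). Stability of SGD: tightness analysis and improved bounds. *UAI*.

## A Proofs

### A.1 A Dimension-Free Averaging Lemma

Let $\mathbb T=\mathbb R/2\mathbb Z$, with its uniform probability measure, and let $I=[-\frac12,1]$. In this subsection, norms of functions are $L^2$ norms unless marked otherwise.

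**Lemma 1.** Let $U$ and $V$ be independent and uniform on $\mathbb T^m$ and $[1,2]^m$. Let $\chi:\mathbb T\to\{\pm1\}$ be constant between consecutive integers. Suppose that $F(r,u)$ and $\nabla_uF$ are in $L^2(I\times\mathbb T^m)$, and put

$$Q_i(F)=\int_I\chi(U_i+rV_i)\,\partial_{u_i}F(r,U+rV)\,dr.$$

Then $\sum_i\mathbb E\,Q_i(F)^2\le K\|F\|\,\|\nabla_uF\|$.

*Proof.* For each $r$, the point $U+rV$ is uniform, so $\mathbb E Q_i(F)^2\le\frac32\|\partial_iF\|^2$. By approximation, we may therefore assume that $F=\sum_\nu\hat F_\nu(r)e^{\mathrm i\pi\nu\cdot u}$ is a finite sum.

Write $\nu_{-i}$ for $\nu$ without its $i$-th entry. Let $F_i$ be the part of $F$ with frequencies satisfying $|\nu_i|>\|\nu_{-i}\|$. These frequency sets are disjoint for different $i$. We bound $Q_i(F-F_i)$ and $Q_i(F_i)$ separately.

*Step 1: the part $F-F_i$.* Let $\Gamma=\chi(u_i)\partial_i(F-F_i)$. It has no frequency with $\nu_{-i}=0$. Parseval's identity in $U$ gives

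$$\mathbb E\,Q_i(F-F_i)^2=\sum_\nu\mathbb E_V\Big|\int_I\hat\Gamma_\nu(r)e^{\mathrm i\pi r\,\nu\cdot V}dr\Big|^2.$$

Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). Thus $\nu\cdot V$ has density at most $\sqrt2/\|\nu\|$. By Plancherel's theorem, the sum is at most

$$K\sum_\nu\frac{\|\hat\Gamma_\nu\|^2}{\|\nu_{-i}\|}.$$

For each fixed $\nu_{-i}$, multiplication by $\chi(u_i)$ preserves the sum of squared coefficients over $\nu_i$. Also, $\|\nu\|\le\sqrt2\|\nu_{-i}\|$ on the spectrum of $F-F_i$. The last display is therefore at most $K\sum_{\nu\ne0}\nu_i^2\|\hat F_\nu\|^2/\|\nu\|$. Summing over $i$ and using Cauchy–Schwarz,

$$\sum_i\mathbb E\,Q_i(F-F_i)^2\le K\sum_\nu\|\nu\|\,\|\hat F_\nu\|^2\le K\|F\|\,\|\nabla_uF\|.$$

*Step 2: the part $F_i$.* Condition on $(U_{-i},V_{-i})$. Define

$$b(r,y)=F_i(r,\,y,\,U_{-i}+rV_{-i}),$$

with $y$ in position $i$, and set $b=0$ for $r\notin I$. This function has mean zero in $y\in\mathbb T$. We claim that

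$$\mathbb E_{U_i,V_i}Q_i(F_i)^2\le K\|b\|\,\|\partial_yb\|.\tag{3}$$

Represent $U_i$ in $[0,2)$, so that $U_i+rV_i\in[-1,4)$. Split $Q_i(F_i)$ into five pieces according to the integer part $j$ of $U_i+rV_i$. With $w=1/V_i$ and $a=(j-U_i)w$, the $j$-th piece equals

$$\pm w\int_0^1\partial_yb(a+wy,\,j+y)\,dy.$$

The pair $(a,w)$ has density at most $1/(2w^3)$, with $w\in[\frac12,1]$. Let $b_\omega(y)$ be the unitary Fourier transform of $b(\cdot,j+y)$ at frequency $\omega$. By Plancherel's theorem in $a$, the second moment of the piece is at most $\int_{\mathbb R}E(\omega)\,d\omega$, where

$$E(\omega)=\int_{1/2}^1\Big|\int_0^1e^{\mathrm i\omega wy}b_\omega'(y)\,dy\Big|^2dw.$$

We estimate $E$ in two ways. The first is Plancherel's theorem in $w$. The second is integration by parts in $y$, followed by Plancherel's theorem in $w$. They give

$$E(\omega)\le\frac K{|\omega|}\|b_\omega'\|^2,\qquad E(\omega)\le K\big(\|b_\omega\|_\infty^2+|\omega|\,\|b_\omega\|^2\big).$$

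Because $b_\omega$ has mean zero on $\mathbb T$, its real and imaginary parts each vanish somewhere. Hence $\|b_\omega\|_\infty^2\le K\|b_\omega\|\|b_\omega'\|$. The inequality $\min\{X,X'+X''\}\le X'+\sqrt{XX''}$ now gives

$$E(\omega)\le K\|b_\omega\|\,\|b_\omega'\|.$$

Integrating in $\omega$ proves (3).

Finally, average (3) over $(U_{-i},V_{-i})$ to obtain $\mathbb E Q_i(F_i)^2\le K\|F_i\|\|\partial_iF\|$. The $F_i$ have disjoint spectra, so $\sum_i\|F_i\|^2\le\|F\|^2$. Cauchy–Schwarz over $i$ finishes the proof. ∎

### A.2 Proofs of Theorem 2 and Proposition 4

Put $\tilde h(y)=h(x_0+v\odot\operatorname{clip}(y))$. This function is $RG$-Lipschitz and bounded by $\delta$. For each $t$, the vector $Y(t)$ has a density. By the theorems of Rademacher and Fubini, almost surely

$$\operatorname{PG}_\gamma(h)=\int\nabla\tilde h(Y)\odot Y'\,dt$$

is well defined. By (2), its norm is at most $\frac92(1+2\eta)RG\le6RG$. Let $A_e$ be the contribution of epoch $e$.

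**Variance.** Condition on the checkpoints, and define

$$F(r,u)=\tilde h\Big(P_e+(P_{e+1}-P_e)\odot\operatorname{clip}\big(r\mathbf 1+\tfrac12\operatorname{tri}(u)\big)\Big).$$

Then $|F|\le\delta$ and $\|\nabla_uF\|\le\frac34\eta RG$ almost everywhere. The chain rule gives

$$A_{e,i}=\int_I\big(2\operatorname{tri}'(U_i+rV_i)+V_i\big)\,\partial_{u_i}F(r,U+rV)\,dr.$$

Apply Lemma 1 with $\chi=\operatorname{tri}'$ and with $\chi=1$, and use $V_i\le2$. This yields $\mathbb E\|A_e\|^2\le K\eta RG\delta$.

The vectors $A_e$ and $A_{e'}$ are independent when $|e-e'|\ge2$. There are $N+2$ epochs, so the variance of their sum is at most

$$3\sum_e\mathbb E\|A_e\|^2\le KRG\delta.$$

**Mean.** Fix $e$ and $s$, and condition on $U$ and $V$. Write $\xi_i$ and $\zeta_i$ for the offsets of coordinate $i$ at checkpoints $e$ and $e+1$. Then

$$Y_i=\eta\big(e+\tau_i+(1-\tau_i)\xi_i+\tau_i\zeta_i\big),\qquad \frac{dY_i}{ds}=\eta(1+\zeta_i-\xi_i)\tau_i'.$$

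The operator $\partial_{\xi_i}+\partial_{\zeta_i}$ sends $\tilde h(Y)$ to $\eta\,\partial_i\tilde h(Y)$, and it annihilates $1+\zeta_i-\xi_i$.

Let $\varsigma$ be the logarithmic derivative of the offset density, so that $\mathbb E\varsigma(\xi)^2=16\pi^2$. The density vanishes at its endpoints, and integration by parts gives

$$\mathbb E\Big[\partial_i\tilde h(Y)\frac{dY_i}{ds}\Big]=\tau_i'\,\mathbb E[\tilde h(Y)Z_i],\qquad Z_i=-(1+\zeta_i-\xi_i)\big(\varsigma(\xi_i)+\varsigma(\zeta_i)\big).$$

The $Z_i$ are independent and have second moment at most $K$. They are centered, by the same integration by parts with $\tilde h=1$. Bessel's inequality gives

$$\sum_i\mathbb E[\tilde h(Y)Z_i]^2\le K\delta^2.$$

Since $\tau_i'\le3$, integrating over $s$ and averaging over $U,V$ gives $\|\mathbb EA_e\|\le K\delta$. Summing over the epochs proves Theorem 2. ∎

**Fidelity.** Put $\bar t=\operatorname{clip}(t)$, $\theta(t)=\operatorname{clip}(Y(t))$ and $g(t)=\nabla f(x_0+\bar tv)$. The difference $\theta-\bar t\mathbf 1$ vanishes at both ends of the path. Integration by parts therefore gives

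$$\operatorname{PG}_\gamma(f)-\operatorname{IG}(f)=v\odot\Big[\int(\nabla f(\gamma)-g)\odot\theta'\,dt-\int(\theta-\bar t\mathbf 1)\odot dg\Big].$$

By (2), $\|\nabla f(\gamma)-g\|\le\frac54\eta\Lambda\|v\|$. The total variation of $g$ is at most $\Lambda\|v\|$. The bracket thus has norm at most

$$\tfrac54\eta\Lambda\|v\|\big(\tfrac92(1+2\eta)+1\big)\le8\eta\Lambda\|v\|\le\rho\Lambda\|v\|.$$

This proves Proposition 4. ∎

### A.3 Proof of Theorem 3

Run SGD on $S$ and $S'$ with the same randomness, and use the same path for both networks. By the triangle inequality, it suffices to bound the expected norm of the map applied to $h=f_{A(S)}-f_{A(S')}$.

Call a step a *hit* if it selects the differing sample. Each step is a hit with probability $1/n$. As in Hardt et al. (2016), a hit increases the distance between the weights by at most $2cL/t$. Any other step multiplies it by at most $1+q/t$. Projection does not increase it. Hence $h$ is $2G$-Lipschitz and

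$$\sup_{\mathcal X}|h|\le\sum_{t\text{ a hit}}\delta_t,\qquad \delta_t=2HcL\,T^qt^{-1-q}.$$

Define the nondecreasing, subadditive functions

$$\Omega_1(\delta)=\min\{RG,\delta/\rho\},\qquad \Omega_2(\delta)=\min\{RG,\sqrt{RG\delta}\}.$$

By Theorem 2, the two stability errors are at most

$$\frac Kn\sum_{t\le T}\Omega_1(\delta_t)\qquad\text{and}\qquad\frac Kn\sum_{t\le T}\big(\Omega_1(\delta_t)+\Omega_2(\delta_t)\big).$$

Comparison with an integral gives

$$\sum_t\Omega_1(\delta_t)\le(1+1/q)\,(RGT)^{1-p}(2HcL/\rho)^p.$$

If $q<1$, then

$$\sum_t\Omega_2(\delta_t)\le\sqrt{2RGHcL\,T^q}\sum_{t\le T}t^{-(1+q)/2}\le\frac2{1-q}\sqrt{2RGHcL\,T}.$$

If $q=1$, the same computation produces the harmonic sum. If $q>1$, comparison with an integral bounds $\sum_t\Omega_2(\delta_t)$ by $\frac{q+1}{q-1}(RGT)^{1-p}(2HcL)^p$, which is absorbed because $\rho\le1$.

Lastly, $h=0$ unless there is a hit. This gives the bound $12RGT/n$. ∎

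### A.4 Hard Functions

We suppress the constant input coordinate and consider paths from $0$ to $\mathbf 1$ in $[0,1]^m$. Write $\bar y=\frac1m\sum_iy_i$. Parametrize each path by $t=\bar\gamma\in[0,1]$, so that $\frac1m\sum_id\gamma_i=dt$.

Call $h$ *admissible* if

$$h(y)=\psi_3\big(\langle a,\psi_1(My)\rangle+\psi_2(\sqrt m\,\bar y)\big).$$

Here $\|a\|\le1$, the matrix $M$ has spectral norm at most 1, and the $\psi_j$ are $C^1$ and 1-Lipschitz. We also require $\psi_1(0)=\psi_3(0)=0$ and $|\psi_2(0)|\le\sqrt m$.

Let $\operatorname{sat}_b$ be an odd $C^1$ function with derivative in $[0,1]$ that is the identity on $[-b,b]$ and is bounded by $2b$.

**Lemma 2.** Fix a path rule.

(a) If $\delta=1/J$ for a positive integer $J$ and $m\ge KJ^2$, there is an admissible $h$ with $|h|\le\delta$ and $\mathbb E\|\operatorname{PG}_\gamma(h)\|\ge\sqrt\delta/20$.

(b) If the averaged map is $\rho$-faithful and $m\ge16$, there is an admissible $h$ with $|h|\le64\rho$ and $\|\overline{\operatorname{PG}}(h)\|\ge1/2$.

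(c) If the rule is deterministic, $\delta\le1$ and $m\ge36/\delta^2$, there is an admissible $h$ with $|h|\le\delta$ and $\|\operatorname{PG}_\gamma(h)\|\ge1/2$.

*Proof of (a).* We use $\bar y$ as a clock and give a wave a fresh random phase in each of $J$ time blocks.

Put $\lambda=4\pi/\sqrt m\le\frac12$ and $I_j=[(j-1)\delta,(j-\lambda)\delta]$ for $1\le j\le J$. Draw independent uniform phases $\theta_j\in[0,2\pi)$ and a uniform vector $w\in\{\pm m^{-1/2}\}^m$. Let $\Theta$ be a $C^1$ function with values in $[0,2\pi]$ that equals $\theta_j$ on $I_j$ and satisfies $|\Theta'|\le\sqrt m/\delta$. The gaps have length $\lambda\delta$, so such a function exists. Set

$$h(y)=\delta\sin\big(\langle w,y\rangle/\delta+\Theta(\bar y)\big).$$

This function is admissible, and $|\partial_ih|\le2/\sqrt m$.

Fix any monotone path. During the gaps, coordinate $i$ moves by some $e_i\le1$, where $\sum_ie_i=\lambda m$. The gaps therefore contribute a vector of norm at most $2\sqrt\lambda$ to $\operatorname{PG}_\gamma(h)$. The contribution of $I_j$ is

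$$A_j=w\odot\int_{I_j}\cos\big(\langle w,\gamma\rangle/\delta+\theta_j\big)\,d\gamma.$$

Let $d$ be the increment of $\gamma$ over $I_j$, and put $l=\|d\|/(\delta\sqrt m)$. Since $\sum_id_i\ge\delta m/2$, we have $l\ge\frac12$. By monotonicity, $\|A_j\|\le\delta l$. Averaging over $\theta_j$ and $w$ gives

$$\mathbb E\|A_j\|^2=\frac1{2m}\sum_i\iint_{I_j^2}\prod_{i'=1}^m\cos\Big(\frac{\gamma_{i'}(s)-\gamma_{i'}(t)}{\delta\sqrt m}\Big)\,d\gamma_i(s)\,d\gamma_i(t).$$

Because $\delta\sqrt m\ge1$, the integrand is positive.

By the triangle inequality, $I_j$ contains $\lfloor2l\rfloor\ge l$ consecutive subintervals over each of which the increment of $\gamma$ has norm $\delta\sqrt m/2$. Suppose $s$ and $t$ lie in one such subinterval. Monotonicity gives $\|\gamma(s)-\gamma(t)\|\le\delta\sqrt m/2$, and $\cos u\ge1-u^2/2$ shows that the product is at least $7/8$. Each subinterval thus contributes at least $7\delta^2/64$. It follows that

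$$\mathbb E\|A_j\|^2\ge\frac{\delta^2l}{10},\qquad \mathbb E\|A_j\|\ge\frac{\mathbb E\|A_j\|^2}{\delta l}\ge\frac\delta{10}.$$

Given $w$, the $A_j$ are independent and symmetric. Khintchine's inequality in Euclidean space, with the constant $3^{-1/2}$ from the fourth moment, gives

$$\mathbb E\Big\|\sum_jA_j\Big\|\ge\frac1{\sqrt3}\,\mathbb E\Big(\sum_j\|A_j\|^2\Big)^{1/2}\ge\frac1{\sqrt{3J}}\sum_j\mathbb E\|A_j\|\ge\frac{\sqrt\delta}{10\sqrt3}.$$

For $m\ge KJ^2$, subtracting $2\sqrt\lambda$ leaves at least $\sqrt\delta/20$. This holds for every path. Average over the path rule, and then fix a suitable choice of $w$ and the phases. ∎

*Proof of (b).* Put $D_i=\gamma_i-t$ and $M=\mathrm{Id}-\mathbf 1\mathbf 1^\top/m$, so that $M\gamma=D$. Each $D_i$ vanishes at both endpoints. Hence, for continuous $g$,

$$\int g(D_i)\,d\gamma_i=\int_0^1g(D_i)\,dt.\tag{4}$$

Let $\varepsilon\in\{\pm1\}^m$ be uniform.

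We first show that fidelity keeps the path near the diagonal on average. Put $\mu=\mathbb E\frac1m\sum_i\int|D_i|\,dt$. Consider the two-layer network

$$f(y)=\langle\varepsilon,\Psi(My)\rangle,\qquad \Psi(0)=0,\quad\Psi'(s)=\min\{|s|,1\}.$$

Its gradient is 1-Lipschitz and vanishes on the diagonal, so $\operatorname{IG}(f)=0$. Along the path,

$$\partial_if=\varepsilon_i|D_i|-\frac1m\sum_j\varepsilon_j|D_j|.$$

By (4), $\mathbb E_\varepsilon\langle\varepsilon,\overline{\operatorname{PG}}(f)\rangle=(m-1)\mu$. By (1), this is at most $\rho m$. Therefore $\mu\le2\rho$.

Now take $\psi_1=\operatorname{sat}_{16\rho}$, $\psi_3=\operatorname{sat}_{32\rho}$ and

$$h(y)=\psi_3\big(m^{-1/2}\langle\varepsilon,\psi_1(My)\rangle\big).$$

Write

$$\Xi=m^{-1/2}\sum_i\varepsilon_i\psi_1(D_i),\qquad \Upsilon=m^{-1}\sum_i\varepsilon_i\psi_1'(D_i).$$

Then

$$m^{-1/2}\langle\varepsilon,\operatorname{PG}_\gamma(h)\rangle=\frac1m\sum_i\int\psi_3'(\Xi)\big(\psi_1'(D_i)-\varepsilon_i\Upsilon\big)\,d\gamma_i.$$

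Using $\psi_3'\psi_1'\ge1-(1-\psi_1')-(1-\psi_3')$ and (4), this is at least

$$1-\frac1m\sum_i\int\mathbf 1_{|D_i|>16\rho}\,dt-\int\mathbf 1_{|\Xi|>32\rho}\,dt-\int|\Upsilon|\,dt.$$

We take expectations over $\gamma$ and $\varepsilon$.

- The first subtracted term is at most $\mu/(16\rho)\le1/8$.
- Since $\psi_1(s)^2\le32\rho|s|$, we have $\mathbb E\int\Xi^2dt\le64\rho^2$. The second term is thus at most $1/16$.
- The third term is at most $m^{-1/2}\le1/4$.

Some choice of $\varepsilon$ therefore gives $\|\overline{\operatorname{PG}}(h)\|\ge9/16$. ∎

*Proof of (c).* We use the vertex argument of discrepancy theory (Beck and Fiala, 1981). Put $r=\lfloor m/2\rfloor$, and let $u$ be a vertex of the polytope

$$\{u\in[-1,1]^m:\ \langle u,\gamma(j/r)\rangle=0\text{ for }1\le j\le r\}.$$

At least $m-r\ge m/2$ of its coordinates equal $\pm1$. Every point of the path is within $\ell_1$-distance $m/r\le3$ of some $\gamma(j/r)$. Hence $|\langle u,\gamma\rangle|/\sqrt m\le\delta/2$ along the whole path.

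The function $h(y)=\operatorname{sat}_{\delta/2}(\langle u,y\rangle/\sqrt m)$ thus has gradient $u/\sqrt m$ along the path. Its map is $u/\sqrt m$, which has norm at least $2^{-1/2}$. ∎

### A.5 Proof of Theorem 5

Put $\kappa=q(2+q)^{-q}<1$.

**Lemma 3.** Let $T\le n$, and let $h\ne0$ be admissible with $|h|\le\delta\le\kappa$ on $[0,1]^m$. Put

$$t_\delta=\min\{T,(\kappa T^q/\delta)^p\}.$$

There is a training problem with the parameters of Theorem 5 on which the sampled and averaged maps have stability errors at least

$$\frac{t_\delta}{4n}\,\mathbb E\|\operatorname{PG}_\gamma(h)\|\qquad\text{and}\qquad\frac{t_\delta}{4n}\,\|\overline{\operatorname{PG}}(h)\|.$$

*Proof.* Let $b=\max|h|$. After changing the sign of $h$ if necessary, choose $y^*$ with $h(y^*)=b$.

*The network.* The trainable weight $\theta\in[0,b/\sqrt m]$ acts on the constant input and produces $z=\sqrt m\,\theta\in[0,b]$. The first two layers compute $h(y)$ and carry forward $z$ and the constant $\sqrt m$.

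Let $Q(s)=s^2/(4b)$ on $[-2b,2b]$, extended by its tangent lines. This function is $C^1$ and 1-Lipschitz. The last two layers compute

$$f_\theta(y)=Q(h(y)+z)-Q(h(y)-z)=z\,h(y)/b.$$

The construction uses six scalar functions: $\psi_1$, $\psi_2$, $\psi_3$, $Q$, the identity, and the constant $\sqrt m$. Their arguments lie in $[-3\sqrt m,3\sqrt m]$, where they are bounded by $4\sqrt m$.

To obtain a single activation, place these six pieces on intervals centered at $20j\sqrt m$ for $j=0,\dots,5$, with $\psi_1$ at the origin. The gaps have length $14\sqrt m$, so the pieces can be joined into one $C^1$, 1-Lipschitz function $\phi$ with $\phi(0)=0$. A unit selects its piece through an added weight $20j$ on the constant $\sqrt m$. At most three units per layer need such an offset. All spectral norms are therefore bounded by an absolute constant.

*The training run.* For output $o$, use the loss $-o^2/2$ for label 0 and $-o$ for label 1. For every input we have $|o|\le1$, and $o$ is linear in $\theta$ with slope at most $\sqrt m$ in absolute value. Assumption 1 thus holds with $L=\sqrt m$ and $\beta=m$.

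Start at $\theta=0$. Let $D$ be the point mass at $(y^*,0)$, and let $S'$ consist of $n$ copies of this sample. Training on $S'$ leaves $\theta=0$. The reference map and $\ell'(A(S'),\cdot)$ are therefore both zero.

Obtain $S$ by changing one label to 1. Before projection onto $[0,b]$, step $t$ sends $z$ to $(1+q/t)z$ on label 0. On label 1 it sends $z$ to $z+q/t\ge(1+q/t)z$. If the first hit occurs at time $t$, then

$$z_T\ge\min\Big\{b,\ \frac qt\prod_{s=t+1}^T\Big(1+\frac qs\Big)\Big\}\ge\min\{b,\ \kappa T^qt^{-1-q}\}.$$

The second inequality holds because $\ln(1+q/s)\ge q/(s+q)$, which makes the product at least

$$\Big(\frac{T+1+q}{t+1+q}\Big)^q\ge\Big(\frac T{(2+q)t}\Big)^q.$$

A hit by time $t_\delta$ therefore forces $z_T=b$, that is, $f_{A(S)}=h$. Since $1\le t_\delta\le n$, this event has probability at least $\lfloor t_\delta\rfloor/(2n)\ge t_\delta/(4n)$. It is independent of the path. Evaluating $\ell'$ at the input $\mathbf 1$ proves the lemma. ∎

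For parts (a) and (c) of Theorem 5, take $\delta=1/\lceil T/\kappa\rceil$. Then $t_\delta=T$, and Lemmas 2(a), 2(c) and 3 give the stated bounds. In these problems the two trained networks differ uniformly by at most $\delta$, and only with probability at most $T/n$. Their predictions thus have stability error at most $1/n$.

For part (b), recall that $\mathbb E\|\operatorname{PG}_\gamma(h)\|\ge\|\overline{\operatorname{PG}}(h)\|$. If $\rho\le\kappa/64$, apply Lemmas 2(b) and 3 with $\delta=64\rho$. If $\rho>\kappa/64$, take $h(y)=\kappa y_1$, whose map has norm $\kappa$ for every path. Lemma 3 with $\delta=\kappa$ then gives $\kappa T^{1-p}/(4n)$, which suffices because $\rho^{-p}\le K_q$. ∎
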